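# Policy Choice with Binary Outcomes: The Price of Not Knowing the Optimal Assignment Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ariu, Kato, Komiyama, McAlinn, and Qin (2021) study two objectives for choosing among $k$ treatments with binary outcomes. Exploration sampling attains an exponent $\Lambda^*$ almost surely for the posterior weighted policy regret, while no algorithm guarantees more than the fraction $800/\log k$ of an exponent $\Gamma^*$ for the expected policy regret. Both exponents refer to the best fixed shares that give half of the sample to the best treatment. For $k\ge3$ and means ranging over $(0,1)$, we show that the largest fraction of $\Gamma^*$ that can be guaranteed is exactly $2/k$, and we find the exact trade-off between the two objectives. We then show that almost sure optimality extends to no moment of the posterior weighted policy regret. For the moment of order $s$, the best algorithm that knows the horizon falls short of the best such shares by the worst-case factor
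$$1+(1+o(1))\left[\frac{s\log k}{2(1+s)}+\frac k2\Big(1-\big(1-\tfrac1k\big)^s\Big)\right]$$
in the exponent, as $k\to\infty$ and uniformly in $s>0$.

## 1 Introduction

Kasy and Sautmann (2021) introduce exploration sampling for experiments that aim to choose the best of $k$ treatments. They claim that its expected policy regret decays with the exponent $\Gamma^*$ of Glynn and Juneja (2004). Ariu et al. (2021) refute the claim: every algorithm obtains at most the fraction $800/\log k$ of $\Gamma^*$ on some instance. They then change the objective to the posterior weighted policy regret, for which exploration sampling attains the exponent $\Lambda^*$ of Russo (2016) almost surely. They observe that the two exponents differ in the order of the arguments of a Kullback–Leibler (KL) divergence.

We determine how far each of these results can be improved, for $k\ge3$ treatments with binary outcomes and means anywhere in $(0,1)$. The negative result can be improved by an order of magnitude. The strongest later bound we know of is still logarithmic in $k$ (Goldberger, 2026), but the true fraction is $2/k$, and equal assignment attains it. More generally, fractions $a$ of $\Lambda^*$ and $b$ of $\Gamma^*$ can be guaranteed together if and only if $\max\{a,b\}+(k-2)b/2\le1$.

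For the positive result, the natural improvement is from almost sure convergence to the expectation, or to some other moment. We show that the benchmark for the moment of order $s$ is given by a Rényi divergence, and that it connects $\Lambda^*$ ($s\to0$) with $\Gamma^*$ ($s\to\infty$). No algorithm attains this benchmark on every instance, however small $s$ is. We give an explicit lower bound on the loss and a design, using the horizon, that matches it to first order as $k\to\infty$, uniformly in $s$.

Section 2 recalls the setting and the earlier results. Section 3 states the lower bound, and Section 4 states that it is sharp. Appendix A lists the lemmata used in the proofs, which follow in Appendices B and C. The lemmata are proved in Appendices D and E.

## 2 Problem Setting and Main Results in Ariu et al. (2021)

### Problem Setting

There are $k\ge3$ treatments, and treatment $d$ yields independent Bernoulli outcomes with mean $\theta^d$. Let $\Theta$ be the set of $\boldsymbol\theta\in(0,1)^k$ with a unique best treatment $d^{(1)}$, and write $\Delta^d=\theta^{d^{(1)}}-\theta^d$.

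The experiment has $T$ waves of one unit each, and $m_T^d$ units receive treatment $d$. An algorithm assigns each unit on the basis of earlier outcomes, and finally chooses a policy $d_T^*$ by any rule. It may randomize and may depend on $T$. Designs with larger waves are special cases, so our lower bounds cover them.

The means have independent $\mathrm{Beta}(\alpha_0^d,\beta_0^d)$ priors with arbitrary positive parameters. Let $p_T^d$ be the posterior probability, after $T$ observations, that $d$ is best. Ariu et al. (2021) condition on $T-1$ waves, a shift that changes no exponent.

### Two Objectives and Two Exponents

The expected policy regret and the posterior weighted policy regret are
$$\mathrm R_{\boldsymbol\theta}(T)=\mathbb E_{\boldsymbol\theta}\big[\Delta^{d_T^*}\big],\qquad \mathrm W_{\boldsymbol\theta}(T)=\sum_d\Delta^dp_T^d .$$
For a divergence $D$, consider the program
$$\max_{\boldsymbol w}\ \min_{d\ne d^{(1)}}\ \min_{x\in[\theta^d,\theta^{d^{(1)}}]}\Big[\tfrac12D\big(x,\theta^{d^{(1)}}\big)+w^dD(x,\theta^d)\Big],\tag{1}$$
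where $\boldsymbol w$ ranges over probability vectors with $w^{d^{(1)}}=1/2$. Let $\mathrm{kl}$ be the Bernoulli KL divergence. The value of (1) is $\Gamma^*(\boldsymbol\theta)$ when $D(x,p)=\mathrm{kl}(x,p)$, and $\Lambda^*(\boldsymbol\theta)$ when $D(x,p)=\mathrm{kl}(p,x)$.

### Main Theorems in Ariu et al. (2021)

Exploration sampling assigns treatment $d$ with probability proportional to $p_t^d(1-p_t^d)$. We refer to the following two results, of which the first builds on Carpentier and Locatelli (2016).

**Theorem I** (Ariu et al., 2021, Theorem 3.1 and Appendix A). *For every algorithm there is $\boldsymbol\theta\in\Theta$ with $\liminf_T-\frac1T\log\mathrm R_{\boldsymbol\theta}(T)\le800\,\Gamma^*(\boldsymbol\theta)/\log k$.*

**Theorem II** (Ariu et al., 2021, Theorem 4.1). *Under exploration sampling, $-\frac1T\log\mathrm W_{\boldsymbol\theta}(T)\to\Lambda^*(\boldsymbol\theta)$ almost surely for every $\boldsymbol\theta\in\Theta$.*

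**Remark (Later work).** Subsequent papers mostly use the version of $\Gamma^*$ without the constraint $w^{d^{(1)}}=1/2$. Degenne (2023) shows that it is unattainable even for two Bernoulli arms. He also finds a loss of a factor $k$ in a different problem, testing whether all means exceed a threshold. Goldberger (2026) proves a loss of at least $1+\sum_{j=3}^k(1+\sqrt{j-1})^{-2}$ in every regular one-parameter natural exponential family.

Komiyama, Tsuchiya, and Honda (2022) express minimax exponents as values of games. For Gaussian arms and a benchmark based on squared gaps, Khair and Komiyama (2026) show that tuned successive rejects is optimal to first order in $k$, with a logarithmic loss. Komiyama et al. (2022) and Li and Wan (2026) show that converging to optimal shares can destroy the regret exponent, and Li and Wan restore a positive exponent by mixing in equal assignment. These results all concern the final choice, rather than moments of the posterior.

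## 3 Limits on Improving Theorems I and II

### Moments of the Posterior Weighted Policy Regret

For $0<s<\infty$, put $\sigma=s/(1+s)$ and
$$D_s(x,p)=\min_{y\in[0,1]}\big[\mathrm{kl}(y,p)+s\,\mathrm{kl}(y,x)\big]=-(1+s)\log\big(x^\sigma p^{1-\sigma}+(1-x)^\sigma(1-p)^{1-\sigma}\big).\tag{2}$$
This is the Rényi divergence of order $\sigma$, and the equality is its variational formula (van Erven and Harremoës, 2014). For $s=\infty$, put $\sigma=1$ and $D_\infty=\mathrm{kl}$. Let $\Psi_s(\boldsymbol\theta)$ be the value of (1) for $D=D_s$, so that $\Psi_\infty=\Gamma^*$.

**Proposition 3.1 (Fixed shares).** *Let $\boldsymbol\theta\in\Theta$ and $0<s<\infty$. If the counts $m_T^d$ are non-random and $m_T^d/T\to w^d$, then*
$$-\frac1T\log\mathbb E_{\boldsymbol\theta}\big[\mathrm W_{\boldsymbol\theta}(T)^s\big]\to\min_{d\ne d^{(1)}}\min_x\Big[w^{d^{(1)}}D_s\big(x,\theta^{d^{(1)}}\big)+w^dD_s(x,\theta^d)\Big].$$
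*Moreover, $\Psi_s/s\to\Lambda^*$ as $s\to0$, and $\Psi_s\to\Gamma^*$ as $s\to\infty$.*

The two orders of the KL arguments are thus the ends of one family. We compare $\Psi_s$ with the exponent that an algorithm obtains,
$$e_s(\boldsymbol\theta)=\liminf_{T\to\infty}-\frac1T\log\mathbb E_{\boldsymbol\theta}\big[\mathrm W_{\boldsymbol\theta}(T)^s\big]\quad(s<\infty),\qquad e_\infty(\boldsymbol\theta)=\liminf_{T\to\infty}-\frac1T\log\mathrm R_{\boldsymbol\theta}(T).$$

**Definition.** Let $a,b\ge0$.

- An algorithm *guarantees the posterior fraction $a$* if $\mathbb P_{\boldsymbol\theta}\big(-\frac1T\log\mathrm W_{\boldsymbol\theta}(T)\ge a\Lambda^*(\boldsymbol\theta)-\varepsilon\big)\to1$ for all $\boldsymbol\theta\in\Theta$ and $\varepsilon>0$.
- It *guarantees the fraction $b$ at order $s$* if $e_s\ge b\Psi_s$ on $\Theta$.
- The *price* $P_k(s)$ is the infimum of $1/b$ over the fractions $b$ that some algorithm guarantees at order $s$.

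### Lower Bound

Throughout, let
$$f=\tfrac12\Big(1-\big(1-\tfrac1k\big)^s\Big),$$
with $f=1/2$ when $s=\infty$.

**Theorem 3.2 (Lower bound).** *Let $k\ge3$ and $0<s\le\infty$. If an algorithm guarantees the posterior fraction $a$ and the fraction $b$ at order $s$, then*
$$\max\{a,b\}+b\sum_{j=3}^k\max\Big\{\frac{\sigma}{2j},\,f\Big\}\le1.\tag{3}$$

In particular, $P_k(s)>1$ for every $s>0$. Also, $a=1$ forces $b=0$. Any algorithm with the property in Theorem II, including exploration sampling, therefore guarantees no positive fraction at any order.

The proof in Appendix B uses one instance whose two best treatments are almost tied. To do well there, an algorithm must spend the share $\max\{a,b\}$ on these two. The same data, however, could be an unlucky sample from an instance in which the treatment of rank $j$ is best. If that treatment is best by a small margin, insuring against this costs the share $b\sigma/(2j)$. If it is the only treatment with an appreciable success rate, the benchmark dismisses all the others cheaply, and the insurance costs $bf$.

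**Remark (Range of the means).** The term $f$ comes from instances with some means very close to zero. The bound (3) with $f$ deleted holds even if all means are confined to a given open interval.

## 4 Main Theorem

Define
$$Q_k(s)=\frac\sigma2\log k+kf .$$

**Theorem 4.1.** *Let $k\ge3$, with means ranging over $\Theta$ and arbitrary Beta priors.*

**(1)** *Some algorithm guarantees both the posterior fraction $a$ and the fraction $b$ at order $\infty$ if and only if*
$$\max\{a,b\}+\frac{k-2}2\,b\le1.$$
*The algorithm need not know $T$. In particular, $P_k(\infty)=k/2$, and equal assignment attains this price.*

**(2)** *There is an absolute constant $C$ such that, for all $0<s\le\infty$,*
$$P_k(s)\ge1+\frac{Q_k(s)}8\qquad\text{and}\qquad\big|P_k(s)-1-Q_k(s)\big|\le\frac{C\,Q_k(s)}{(\log k)^{1/3}} .$$

**(3)** *The supremum of those $b$ for which some algorithm has $e_\infty\ge b\Lambda^*$ on $\Theta$ is $(2+o(1))/\log k$ as $k\to\infty$.*

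The designs for parts (2) and (3) use $T$, and our constant $C$ is large. For finite $s$ and fixed $k$, part (2) determines $P_k(s)-1$ only up to absolute constant factors. As $k\to\infty$, it gives the following.

| Order of the moment | Price |
|---|---|
| $s\log k\to c<\infty$ | $P_k(s)\to1+c/2$ |
| $s=1$, the expectation of $\mathrm W_{\boldsymbol\theta}(T)$ | $P_k(s)\sim(\log k)/4$ |
| $\log k\ll s\ll k$ | $P_k(s)\sim s/2$ |
| $s\gg k$ | $P_k(s)\sim k/2$ |

Ariu et al. (2021) note that Theorem I holds for both $\Gamma^*$ and $\Lambda^*$. Parts (1) and (3) show that its sharp form depends on this choice. The fraction is $2/k$ for $\Gamma^*$ and asymptotically $2/\log k$ for $\Lambda^*$.

**Remark (Unrestricted shares).** The linear loss does not come from the constraint $w^{d^{(1)}}=1/2$. If the constraint is removed from $\Gamma^*$, as in Goldberger (2026), the best fraction lies between $1/k$ and $1/(k-1)$. We verify this in Appendix C.1.

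## Appendix A: Lemmata

When only one instance is under discussion, we label the treatments so that $\theta^1>\theta^2\ge\dots\ge\theta^k$. For $\nu\le\mu$ and $m,n\ge0$, let
$$F_s(m,n;\mu,\nu)=\min_{x\in[\nu,\mu]}\big[mD_s(x,\mu)+nD_s(x,\nu)\big].$$
By (2),
$$D_s(x,p)\le\min\{\mathrm{kl}(x,p),\ s\,\mathrm{kl}(p,x)\},\qquad D_s\le sD_1\quad(s\ge1).\tag{4}$$

The function $D_s$ is convex in each argument and vanishes on the diagonal, so it grows as its arguments move apart. Hence $F_s$ is nonincreasing in $\nu$. For the same reason, $F_s$ equals the minimum of $mD_s(x,\mu)+nD_s(x',\nu)$ over all $x\le x'$: replace both points by the projection of $x$ onto $[\nu,\mu]$. For $0<\nu\le\mu<1$, it is nondecreasing, Lipschitz, and homogeneous of degree one in $(m,n)$.

We read the outcomes of treatment $d$ from an i.i.d. sequence of length $T$. Let $\bar Y^d(n,n')$ be the mean of its terms $n+1,\dots,n'$. With empty blocks contributing zero, define
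$$\ell^d(n,n')=(n'-n)\,\mathrm{kl}\big(\bar Y^d(n,n'),\theta^d\big),\qquad L^d=\max_{0\le n\le n'\le T}\big[\ell^d(0,n)+\ell^d(n,n')\big],\qquad L=\sum_dL^d,$$
and, for $d\neq1$,
$$Z^d(m,n)=\min_{0\le x\le x'\le1}\Big[m\,\mathrm{kl}\big(\bar Y^1(0,m),x\big)+n\,\mathrm{kl}\big(\bar Y^d(0,n),x'\big)\Big],\qquad Z=\min_{d\ne1}Z^d(m_T^1,m_T^d).$$
Here $L$ measures how atypical the data are, and $Z$ measures the evidence for the best treatment.

**Lemma A.1.** *There is a constant $C_0$, depending only on $\boldsymbol\theta$ and the priors, such that $|\log\mathrm W_{\boldsymbol\theta}(T)+Z|\le C_0\log T$ on every sample path, for all $T\ge2$.*

**Lemma A.2.** *For $d\ne1$, $s<\infty$, and $n\le n'$:*

1. $\mathbb E_{\boldsymbol\theta}[e^L]\le(T+1)^{4k}$;
2. $L^1+L^d+sZ^d(m,n)\ge F_s(m,n;\theta^1,\theta^d)$;
3. $Z^d(m,n')\ge Z^d(m,n)-L^d$.

Lemma A.1 and Lemma A.2 (1) give the following implications, in which $o(T)$ is non-random. The second uses Markov's inequality.
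$$\begin{aligned}L+sZ\ge\gamma T-o(T)\text{ on every path}&\ \Longrightarrow\ e_s(\boldsymbol\theta)\ge\gamma,\\ L\ge\gamma T-o(T)\text{ whenever }d_T^*\ne1&\ \Longrightarrow\ e_\infty(\boldsymbol\theta)\ge\gamma.\end{aligned}\tag{5}$$

**Lemma A.3 (Change of measure).** *Fix an algorithm and $\boldsymbol\nu\in(0,1)^k$. Let $T\to\infty$ along a sequence on which $\mathbb E_{\boldsymbol\nu}[m_T^d]/T\to w^d$ for all $d$. Let $\boldsymbol\theta\in\Theta$ have best treatment $i$. For any $i'\ne i$ and $0<x\le x'<1$, put*
$$I=\sum_dw^d\,\mathrm{kl}(\nu^d,\theta^d),\qquad J=w^i\,\mathrm{kl}(\nu^i,x)+w^{i'}\mathrm{kl}(\nu^{i'},x').$$
*Then, along that sequence:*

1. $\limsup\frac1T\mathbb E_{\boldsymbol\nu}[-\log\mathrm W_{\boldsymbol\theta}(T)]\le J$;
2. $\limsup-\frac1T\log\mathbb E_{\boldsymbol\theta}[\mathrm W_{\boldsymbol\theta}(T)^s]\le I+sJ$ *for* $s<\infty$;
3. $\limsup-\frac1T\log\mathrm R_{\boldsymbol\theta}(T)\le I$, *provided that $\boldsymbol\nu\in\Theta$ has a best treatment other than $i$ and $\mathrm R_{\boldsymbol\nu}(T)\to0$.*

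Part (3) is the standard argument of Kaufmann, Cappé, and Garivier (2016).

The last lemma is the main step toward sharpness. It shows that the two kinds of alternatives behind (3) are essentially the only ones to insure against. Let $\mathrm{kl}^+(y,p)=\mathrm{kl}(y,p)\mathbb 1\{y>p\}$ and
$$E_j=\min_y\Big[\mathrm{kl}(y,\theta^1)+\sum_{d=2}^j\mathrm{kl}^+(y,\theta^d)\Big].$$

**Lemma A.4.** *There is an absolute constant $C_1$ with the following property. For $0<s<\infty$ and $2\le j\le k$, put $c_j=\sigma/(2j)$ and*
$$n_j^*=\big(1+C_1j^{-1/12}\big)(c_j+f)+C_1\big(c_j^{2/3}f^{1/3}+c_j^{1/3}f^{2/3}\big).$$
*Then $\Psi_s(\boldsymbol\theta)\le n_j^*E_j$ for every $\boldsymbol\theta\in\Theta$.*

## Appendix B: Proofs of Proposition 3.1 and Theorem 3.2

### B.1 Proof of Proposition 3.1

Let $\gamma=\min_{d\ne1}F_s(w^1,w^d;\theta^1,\theta^d)$. Lemma A.2 (2) and (5) give $e_s\ge\gamma$.

For the converse, let $d$ and $x$ attain $\gamma$. Form $\boldsymbol\nu$ from $\boldsymbol\theta$ by replacing coordinates $1$ and $d$ with the minimizers in (2) for $D_s(x,\theta^1)$ and $D_s(x,\theta^d)$. Lemma A.3 (2) applies along all $T$, with $x'=x$ and $I+sJ=\gamma$.

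Finally, (2) shows that $D_s(x,p)\uparrow\mathrm{kl}(x,p)$ as $s\uparrow\infty$, and $D_s(x,p)/s\uparrow\mathrm{kl}(p,x)$ as $s\downarrow0$. By Dini's theorem, both limits are uniform on compact subsets of $(0,1)^2$, so they pass through (1). ∎

### B.2 Proof of Theorem 3.2

Raising one treatment at a time is the device of Carpentier and Locatelli (2016). The widely separated gaps in Steps 1 and 2 follow Goldberger (2026). We place that configuration near zero, where the further alternatives of Step 3 become available.

Fix $0<p<\mu<1$ and let $v=p(1-p)$. For small $\tau>0$, put
$$g_j=\tau^{2(k-j+1)},\qquad H_j=g_j/\tau,\qquad \nu^1=p,\qquad\nu^j=p-g_j\quad(2\le j\le k).$$
Then $g_j\ll H_j\ll g_{j+1}$. Choose a sequence of horizons and shares $\boldsymbol w$ for $\boldsymbol\nu$ as in Lemma A.3. Every $\boldsymbol\theta\in\Theta$ with best treatment $i\ne1$ satisfies
$$b\Psi_s(\boldsymbol\theta)\le\sum_dw^d\,\mathrm{kl}(\nu^d,\theta^d).\tag{6}$$
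For $s<\infty$, this is Lemma A.3 (2) with $i'=1$, $x=\nu^i$, and $x'=\nu^1$. For $s=\infty$ and $b>0$, the guarantee implies $\mathrm R_{\boldsymbol\nu}(T)\to0$, so Lemma A.3 (3) applies. For $b=0$ there is nothing to prove.

Below, $o(1)$ refers to $\tau\to0$. As $x,x'\to p$, we have $\mathrm{kl}(x,x')\sim(x-x')^2/(2v)$, and (2) gives $D_s(x,x')\sim\sigma(x-x')^2/(2v)$.

Suppose that all means of $\boldsymbol\theta$ tend to $p$, that $j-1$ of its gaps equal $(1+o(1))\Delta$, and that its other positive gaps are at least of order $\Delta/\tau$. Give the share $\tau$ to each distant treatment, and divide the rest of $1/2$ equally among the $j-1$ close ones. The minimum of $m(x-x_1)^2+n(x-x_2)^2$ over $x$ is $(x_1-x_2)^2/(1/m+1/n)$, so
$$\Psi_s(\boldsymbol\theta)\ge(1-o(1))\frac{\sigma\Delta^2}{4vj},\qquad\Lambda^*(\boldsymbol\theta)\ge(1-o(1))\frac{\Delta^2}{4vj}.\tag{7}$$

**Step 1: $w^1+w^2\ge\max\{a,b\}-o(1)$.** In Lemma A.3, take $i=1$, $i'=2$, and $x=x'=p-g_2/2$. Then
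$$J=(1+o(1))(w^1+w^2)\frac{g_2^2}{8v}.$$
Since $-\log\mathrm W_{\boldsymbol\nu}(T)\ge0$, the posterior guarantee and Lemma A.3 (1) with $\boldsymbol\theta=\boldsymbol\nu$ give $a\Lambda^*(\boldsymbol\nu)\le J$. By (7), $w^1+w^2\ge a-o(1)$.

If $s<\infty$, form $\boldsymbol\theta$ by replacing $\nu^1$ and $\nu^2$ with $x+(1+s)g_2/2$ and $x-(1+s)g_2/2$. Then
$$I+sJ=(1+o(1))(w^1+w^2)\frac{s(1+s)g_2^2}{8v},\qquad\Psi_s(\boldsymbol\theta)\ge(1-o(1))\frac{s(1+s)g_2^2}{8v}.$$
Lemma A.3 (2) gives $w^1+w^2\ge b-o(1)$.

If $s=\infty$, replace $\nu^1$ and $\nu^2$ with $p-H_2$ and $p+H_2$. The right side of (6) is $(1+o(1))(w^1+w^2)H_2^2/(2v)$, and $\Psi_\infty\ge(1-o(1))H_2^2/(2v)$. The same conclusion follows.

**Step 2: $w^j\ge b\sigma/(2j)-o(1)$ for $j\ge3$.** Replace $\nu^j$ with $p+H_j$. Treatments $1,\dots,j-1$ now have gaps $(1+o(1))H_j$, and treatments $j+1,\dots,k$ have gaps of at least $H_j/\tau$. By (6) and (7),
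$$(1-o(1))\,b\,\frac{\sigma H_j^2}{4vj}\le w^j\frac{H_j^2}{2v}.$$

**Step 3: The alternatives that yield $f$.** For $j\ge2$, replace $\nu^j$ with $\mu$. All other means are at most $p$, and $\mathrm{kl}(\nu^j,\mu)\le\kappa:=-\log(1-\mu)$. Using equal shares for the suboptimal treatments in (1), we obtain from (6)
$$w^j\ge b\,f(\mu,p),\qquad f(\mu,p):=\frac1\kappa F_s\Big(\frac12,\frac1{2(k-1)};\mu,p\Big).$$

We claim that $\lim_{\mu\to0}\lim_{p\to0}f(\mu,p)=f$. Suppose first that $s=\infty$. As $p\to0$, $\mathrm{kl}(x,p)\to\infty$ uniformly for $x$ bounded away from zero. The minimizer in $F_\infty$ therefore tends to zero, and $f(\mu,p)\to1/2$.

If $s<\infty$, then $D_s$ is continuous on $[0,\mu]^2$, so we may set $p=0$. As $\mu\to0$, (2) gives, uniformly in $u\in[0,1]$,
$$\frac{D_s(u\mu,\mu)}{\kappa}\to1+su-(1+s)u^\sigma,\qquad\frac{D_s(u\mu,0)}{\kappa}\to su.$$
The limit is therefore
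$$\min_{u\in[0,1]}\frac12\Big[1+\frac{k}{k-1}su-(1+s)u^\sigma\Big]=f,\tag{8}$$
because this convex function is minimized at $u=(1-1/k)^{1+s}$.

**Step 4: Summation.** The shares sum to one, so
$$\max\{a,b\}+b\sum_{j=3}^k\max\Big\{\frac\sigma{2j},f(\mu,p)\Big\}\le1+o(1).$$
Letting $\tau\to0$, then $p\to0$, and then $\mu\to0$ proves (3). ∎

## Appendix C: Proof of Theorem 4.1

### C.1 Proof of Theorem 4.1 (1)

Necessity is (3) with $f=1/2$. For sufficiency, the case $b=0$ follows from Theorem II. Assume $b>0$, and increase $a$ if needed so that $a\ge b$.

**Step 1: The design.** In wave $t$, let $\boldsymbol w_t$ solve the program for $\Lambda^*$ at the current posterior means, with ties broken arbitrarily. Since $w_t^d\le1/2$,
$$\sum_d\max\{b/2,\ aw_t^d\}\le\sum_d\big(b/2+(a-b)w_t^d\big)=a+\frac{k-2}2b\le1.$$
We can thus choose a probability vector $\boldsymbol u_t$ with $u_t^d\ge\max\{b/2,aw_t^d\}$.

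As in the tracking rule of Garivier and Kaufmann (2016), assign a treatment that maximizes $\sum_{t'\le t}u_{t'}^d-m_{t-1}^d$. These differences sum to one, so the largest is positive. By induction, $m_t^d\le\sum_{t'\le t}u_{t'}^d+1$ for all $d$. Summing over the other treatments gives $m_t^d\ge\sum_{t'\le t}u_{t'}^d-k$. At the end, choose the treatment with the largest posterior mean.

**Step 2: Expected policy regret.** Every treatment has at least $bT/2-k$ observations. If $d\ne1$ is chosen, its sample mean is at least that of treatment 1 minus $O(1/T)$. Hence
$$L\ge(bT/2-k)\big(F_\infty(1,1;\theta^1,\theta^d)-o(1)\big).$$
No share in (1) exceeds $1/2$, so $\Gamma^*\le\frac12F_\infty(1,1;\theta^1,\theta^d)$. By (5), $e_\infty\ge b\Gamma^*$.

**Step 3: Posterior weighted policy regret.** Let
$$\Lambda(\boldsymbol w,\boldsymbol\theta)=\min_{d\ne1}\min_x\big[w^1\mathrm{kl}(\theta^1,x)+w^d\mathrm{kl}(\theta^d,x)\big].$$
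This function is jointly continuous, and it is concave, nondecreasing, and homogeneous in $\boldsymbol w$. Almost surely, the sample means and posterior means converge to $\boldsymbol\theta$, so $\Lambda(\boldsymbol w_t,\boldsymbol\theta)\to\Lambda^*(\boldsymbol\theta)$. Therefore
$$\frac ZT=\Lambda(\boldsymbol m_T/T,\boldsymbol\theta)+o(1)\ge\frac aT\sum_{t\le T}\Lambda(\boldsymbol w_t,\boldsymbol\theta)-o(1)\to a\Lambda^*(\boldsymbol\theta).$$
Lemma A.1 gives the posterior guarantee. When $a=b=2/k$, the design is equal assignment. ∎

We also verify the remark on unrestricted shares. The unrestricted exponent is at most $\min_dF_\infty(1,1;\theta^1,\theta^d)$, so equal assignment guarantees the fraction $1/k$ by Step 2. Conversely, in Step 3 of Appendix B.2, the unrestricted benchmark can give treatment $j$ any fixed share below one. Letting $p\to0$ then yields $w^j\ge b-o(1)$ for $j=2,\dots,k$, so $b\le1/(k-1)$.

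### C.2 Proof of Theorem 4.1 (2)

Write $Q=Q_k(s)$, and note that $\sigma\le2Q/\log k$ and $kf\le Q$.

**Step 1: Lower bounds.** By Theorem 3.2, $P_k(s)-1\ge\sum_{j=3}^k\max\{c_j,f\}$, where $c_j=\sigma/(2j)$. We have $\sum_{j=3}^k1/j\ge\log\frac{k+1}3\ge\frac14\log k$ and $k-2\ge k/3$. Bounding each maximum below by the average gives $P_k(s)-1\ge Q/8$.

Using $\max\{x,y\}\ge x+y-\sqrt{xy}$ instead gives
$$P_k(s)-1\ge Q-\frac\sigma2\log3-2f-\sqrt{2\sigma kf}\ge Q\Big(1-\frac{\log3}{\log k}-\frac2k-\frac1{\sqrt{\log k}}\Big).$$
For $s=\infty$, the upper bound follows from part (1). Assume $s<\infty$ from now on.

**Step 2: The design.** Fix $n_2\ge\dots\ge n_k$ with $n_j\ge n_j^*$, and fix $V\ge0$. Put
$$S=n_2+\sum_{j=2}^kn_j+V,\qquad M=T/S,\qquad U=\lfloor VM/2\rfloor .$$
The design has three stages.

1. For $j=k,\dots,2$, bring each of the $j$ remaining treatments up to $\lfloor n_jM\rfloor$ observations, and drop one with the lowest sample mean.
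2. Give all but $U$ of the unused observations to the survivor. It then has at least $(n_2+V/2)M$ observations.
3. Assign the last $U$ units one at a time to a dropped treatment $d$ with the smallest current $Z^d$, computed with the survivor in the role of treatment 1.

The first stage is successive rejects (Audibert, Bubeck, and Munos, 2010). The third uses the transportation-cost challenger of Shang et al. (2020).

For two choices of the parameters, we show that on every path
$$L+sZ\ge M\Psi_s-O(1),\tag{9}$$
where $O(1)$ does not depend on $T$ or on the path. By (5), this implies $P_k(s)\le S$.

**Step 3: The best treatment is dropped.** Suppose that this happens when $j$ treatments remain, and that its sample mean is $y$. The other $j-1$ sample means are at least $y$. Their true means, in decreasing order, are at most $\theta^2,\dots,\theta^j$. Counting all of these deviations, as in Wang, Tzeng, and Proutiere (2023), gives $L\ge\lfloor n_jM\rfloor E_j$. Lemma A.4 yields (9).

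**Step 4: The best treatment survives, first choice of parameters.** Take $V=0$ and $n_j=\max\{n_j^*,\frac1{2(j-1)}\}$. Then $m_T^1\ge M/2$. Let $\boldsymbol w$ solve the program for $\Psi_s$.

Consider a treatment $d$ dropped when $j$ remained, and let $n=\lfloor n_jM\rfloor$. Among the $j-1$ suboptimal treatments then remaining, some $i$ has $w^i\le\frac1{2(j-1)}\le n_j$. After $n$ observations each, the sample mean of $d$ is at most that of $i$. Since $\min_{x'\ge x}\mathrm{kl}(y,x')$ is nonincreasing in $y$, we have $Z^d(m_T^1,n)\ge Z^i(m_T^1,n)$. By Lemma A.2 (2),
$$L+sZ^d(m_T^1,m_T^d)\ge F_s(m_T^1,n;\theta^1,\theta^i)\ge M\Psi_s-O(1).$$
This holds for every $d\ne1$, which proves (9).

**Step 5: The best treatment survives, second choice of parameters.** Take $n_j=n_j^*$ and $V=\max\{1,s\}$. Let $s'=\min\{1,s\}$, so that $\Psi_s\le V\Psi_{s'}$ by (4). Let $\boldsymbol w$ solve the program for $\Psi_{s'}$. All its entries are positive because $\Psi_{s'}>0$.

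Since $\sum_{d\ne1}2w^d=1$, some $i\ne1$ receives at least $2w^iU$ of the last $U$ units. Consider the moment just before its last assignment, and let $n^d$ be the counts at that moment. Then $n^i\ge w^iVM-2$, and $m:=m_T^1\ge VM/2$. Put $z=Z^i(m,n^i)$. Lemma A.2 (2) gives
$$L^1+L^i+s'z\ge VM\Psi_{s'}-O(1).$$
The same bound holds with $Z^i(m,m_T^i)$ in place of $z$.

For $d\notin\{1,i\}$, the assignment rule gives $Z^d(m,n^d)\ge z$. By Lemma A.2 (3), $Z^d(m,m_T^d)\ge z-L^d$. Because $s'\le1$,
$$L+s'Z^d(m,m_T^d)\ge L^1+L^i+(1-s')L^d+s'z\ge VM\Psi_{s'}-O(1).$$
Since $s\ge s'$ and $Z\ge0$, (9) follows.

**Step 6: The total cost.** Summing the definition of $n_j^*$ gives, with absolute implied constants,
$$\begin{aligned}S^*:=n_2^*+\sum_{j=2}^kn_j^*&\le Q+O\Big(\sigma+k^{11/12}f+\sigma^{2/3}(kf)^{1/3}+\sigma^{1/3}(kf)^{2/3}\Big)\\&\le Q+O\big(Q/(\log k)^{1/3}\big).\end{aligned}\tag{10}$$
In Step 5, $S=S^*+\max\{1,s\}$. In Step 4, $n_j\le n_j^*+\frac1{2(j-1)}-\frac\sigma{2j}$, so $S\le S^*+1+\frac{1-\sigma}2\log k$. Taking the better choice,
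$$P_k(s)\le1+S^*+\min\Big\{(s-1)^+,\ \frac{\log k}{2(1+s)}\Big\}.$$
The minimum is zero for $s\le1$. For $s>1$, it is at most $\sqrt{\log k}\le4Q/\sqrt{\log k}$. Together with (10) and Step 1, this completes the proof. ∎

### C.3 Proof of Theorem 4.1 (3)

Suppose that $e_\infty\ge b\Lambda^*$ on $\Theta$ with $b>0$. Then (6) holds with $\Lambda^*$ in place of $\Psi_s$. Step 2 of Appendix B.2, with the second bound in (7), gives $b\sum_{j=3}^k\frac1{2j}\le1$.

Conversely, let $n_j=\lim_{s\to0}n_j^*/\sigma$. Lemma A.4 and Proposition 3.1 give $\Lambda^*\le n_jE_j$. Run the design of Appendix C.2 with these $n_j$ and $V=0$, and choose the survivor. The argument of Step 3 there, together with (5), gives $e_\infty\ge\Lambda^*/S$. As $s\to0$,
$$Q/\sigma\to\tfrac12\log k-\tfrac k2\log(1-1/k)=\tfrac12\log k+O(1).$$
Hence (10) gives $S\le(1+o(1))\frac12\log k$. ∎

## Appendix D: Proofs of Lemmata A.1–A.3

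**Proof of Lemma A.1.** After $m\le T$ observations with mean $y$, a treatment's posterior has density proportional to $e^{-m\,\mathrm{kl}(y,x)}$ relative to its prior. For $x,z\in[0,1]$, put $x_z=(1-1/T)x+z/T$. Then $x_z\ge(1-1/T)x$ and $1-x_z\ge(1-1/T)(1-x)$, so
$$m\,\mathrm{kl}(y,x_z)\le m\,\mathrm{kl}(y,x)+2 .$$
Every subinterval of $[0,1]$ of length $1/(2T)$ has prior mass at least $T^{-c}$, for a constant $c$ depending on the priors. Taking $x=y$ shows that each normalizing constant lies in $[e^{-2}T^{-c},1]$.

Let $q^d$ be the posterior probability that $d$ has a larger mean than treatment 1. The bound on the normalizing constants gives $q^d\le e^4T^{2c}e^{-Z^d}$, where $Z^d=Z^d(m_T^1,m_T^d)$.

Now let $x\le x'$ attain $Z^d$. Integrating over the points $(x_z,x'_{z'})$ with $z<1/2<z'$ gives $q^d\ge e^{-4}T^{-2c}e^{-Z^d}$. The lemma follows from
$$\Big(\min_{d\ne1}\Delta^d\Big)\max_{d\ne1}q^d\le\mathrm W_{\boldsymbol\theta}(T)\le\sum_{d\ne1}q^d.\qquad∎$$

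**Proof of Lemma A.2.** The mean of $n$ outcomes of treatment $d$ takes each of its $n+1$ possible values $y$ with probability at most $e^{-n\,\mathrm{kl}(y,\theta^d)}$. Hence $\mathbb E[e^{\ell^d(n,n')}]\le T+1$. Disjoint blocks are independent, and there are at most $(T+1)^2$ pairs $(n,n')$. Thus $\mathbb E[e^{L^d}]\le(T+1)^4$, and independence across treatments proves (1).

For (2), let $x\le x'$ attain $Z^d(m,n)$. By the variational formula for $D_s$, the left side is at least $mD_s(x,\theta^1)+nD_s(x',\theta^d)$, which is at least $F_s(m,n;\theta^1,\theta^d)$.

For (3), the quantity $(n'-n)\mathrm{kl}(\bar Y^d(n,n'),x')-\ell^d(n,n')$ is the log likelihood ratio of $\theta^d$ against $x'$ on the block. It is additive over adjacent blocks. Dropping nonnegative terms gives
$$n'\,\mathrm{kl}\big(\bar Y^d(0,n'),x'\big)\ge n\,\mathrm{kl}\big(\bar Y^d(0,n),x'\big)-\ell^d(0,n)-\ell^d(n,n').$$
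Add the term for treatment 1 and minimize over $x\le x'$. ∎

**Proof of Lemma A.3.** Let $\hat\theta^d$ be the final sample mean. The likelihood ratio identity above and Wald's identity give
$$\mathbb E_{\boldsymbol\nu}\big[m_T^d\,\mathrm{kl}(\hat\theta^d,x)\big]=\mathbb E_{\boldsymbol\nu}[m_T^d]\,\mathrm{kl}(\nu^d,x)+\mathbb E_{\boldsymbol\nu}\big[m_T^d\,\mathrm{kl}(\hat\theta^d,\nu^d)\big].$$
The last term is $O(\log T)$, by Jensen's inequality and Lemma A.2 (1) applied at $\boldsymbol\nu$. Lemma A.1 now proves (1).

The KL divergence from the law of the experiment under $\boldsymbol\nu$ to its law under $\boldsymbol\theta$ is $\sum_d\mathbb E_{\boldsymbol\nu}[m_T^d]\,\mathrm{kl}(\nu^d,\theta^d)=TI+o(T)$. By Jensen's inequality,
$$-\log\mathbb E_{\boldsymbol\theta}[\mathrm W_{\boldsymbol\theta}^s]=-\log\mathbb E_{\boldsymbol\nu}\Big[\mathrm W_{\boldsymbol\theta}^s\,\frac{d\mathbb P_{\boldsymbol\theta}}{d\mathbb P_{\boldsymbol\nu}}\Big]\le TI+o(T)+s\,\mathbb E_{\boldsymbol\nu}[-\log\mathrm W_{\boldsymbol\theta}],$$
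which proves (2).

For (3), apply the data processing inequality to the event $\{d_T^*\ne i\}$:
$$TI+o(T)\ge\mathbb P_{\boldsymbol\nu}(d_T^*\ne i)\log\frac1{\mathbb P_{\boldsymbol\theta}(d_T^*\ne i)}-\log2 .$$
The probability under $\boldsymbol\nu$ tends to one, and $\mathrm R_{\boldsymbol\theta}(T)$ is at least a positive constant times the probability under $\boldsymbol\theta$. ∎

## Appendix E: Proof of Lemma A.4

We first collect inequalities that hold uniformly up to the boundary of the parameter space.

**Lemma E.1.** *Let $0<\nu<\mu<1$ and $0<s<\infty$. Put*
$$\delta=\mu-\nu,\quad\rho=\nu/\mu,\quad A=\mathrm{kl}(\nu,\mu),\quad B=\mathrm{kl}(\mu,\nu),\quad\kappa=-\log(1-\mu),$$
*and let $\varphi(r)=1-r+r\log r$. For $r,u\in[0,1]$ and $m\ge1$:*

- (a) $D_s(\mu,\nu)\le\sigma A/\rho$ *and* $B\le A/\rho$;
- (b) $\mathrm{kl}(r\mu,\mu)\ge\kappa\varphi(r)\ge\kappa(1-r)^2/2$;
- (c) $\mathrm{kl}(\nu+u\delta,\nu)\ge u^2B/2$ *and* $\mathrm{kl}(\nu+u\delta,\mu)\ge A-u(A+B)$;
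- (d) $F_s(m,1;\mu,\nu)\le20\sigma\sqrt m\,B$;
- (e) $F_s(1,1;\mu,\nu)\le3\sigma D_1(\mu,\nu)$;
- (f) $F_s\big(\frac12,\frac1{2(k-1)};\mu,\nu\big)\le f\kappa$.

*Proof.* We use
$$\mathrm{kl}(y,x)=\int_y^x\frac{z-y}{z(1-z)}\,dz,\qquad\mathrm{kl}(y,x)\le\frac{(y-x)^2}{x(1-x)}.$$
We also use that $\varphi(1+z)/z^2=\int_0^1\frac{1-t}{1+tz}\,dt$ is decreasing on $[-1,\infty)$, with value $1$ at $z=-1$ and $1/2$ at $z=0$.

(a) Let $g(t)=1/(1-\nu-t\delta)$ and $\psi(t)=(\sigma-t)^++s(t-\sigma)^+$. Taking $y=\nu+\sigma\delta$ in (2) gives
$$D_s(\mu,\nu)\le\frac{\delta^2}\nu\int_0^1\psi(t)g(t)\,dt,\qquad\text{while}\qquad A\ge\frac{\delta^2}\mu\int_0^1t\,g(t)\,dt.$$
The function $\psi(t)-\sigma t$ has integral zero. It is nonnegative for $t\le\sigma/(1+\sigma)$ and nonpositive afterward. Since $g$ is increasing, $\int_0^1(\psi(t)-\sigma t)g(t)\,dt\le0$. This proves the first claim, and the second follows as $s\to\infty$.

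(b) We have $\mathrm{kl}(r\mu,\mu)=\int_0^\mu(1-r\mu/z)^+(1-z)^{-1}dz$. Both factors are nondecreasing, and their integrals are $\mu\varphi(r)$ and $\kappa$. Chebyshev's integral inequality gives the first bound. The second follows from the monotonicity of $\varphi(1+z)/z^2$.

(c) That monotonicity also gives $\varphi(1+uz)\ge\frac{u^2}2\varphi(1+z)$ for $z\ge-1$. Apply this to both terms of $\mathrm{kl}(x,\nu)=\nu\varphi(\frac x\nu)+(1-\nu)\varphi(\frac{1-x}{1-\nu})$. The second claim holds because $\mathrm{kl}(\cdot,\mu)$ is convex with slope $-(A+B)/\delta$ at $\nu$.

(d) If $s\ge1$, take $x=\mu$ to get $F_s\le B\le2\sigma B$. If $s<1$, take $x=\mu-\tau\delta$ with $\tau=1/(2\sqrt m)$. Then $x(1-x)\ge\tau\mu(1-\nu)/2$, and (4) gives
$$F_s(m,1;\mu,\nu)\le\frac{s(m\tau^2+1)\delta^2}{x(1-x)}\le\frac{5s\sqrt m\,\delta^2}{\mu(1-\nu)}.$$
Now use $B\ge\delta^2/(2\mu(1-\nu))$ and $s\le2\sigma$.

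(e) By (4), $F_s(1,1;\mu,\nu)\le D_1(\mu,\nu)$. Taking $x=(\mu+\nu)/2$ also gives
$$F_s(1,1;\mu,\nu)\le s\Big[\frac{\delta^2}{\mu+\nu}+\frac{\delta^2}{2-\mu-\nu}\Big]\le4s\Big(1-\sqrt{\mu\nu}-\sqrt{(1-\mu)(1-\nu)}\Big)\le2sD_1(\mu,\nu).$$
Finally, $\min\{1,2s\}\le3\sigma$.

(f) By monotonicity, we may replace $\nu$ with $0$. Take $x=1-e^{-u\kappa}$, for which $D_s(x,0)=su\kappa$. Let $\pi$ and $\pi'$ be the Poisson laws with means $u\kappa$ and $\kappa$. They give masses $x$ and $\mu$ to $\{1,2,\dots\}$, so Hölder's inequality yields
$$x^\sigma\mu^{1-\sigma}+(1-x)^\sigma(1-\mu)^{1-\sigma}\ge\sum_{n\ge0}\pi(n)^\sigma\pi'(n)^{1-\sigma}=e^{-\kappa(\sigma u+1-\sigma-u^\sigma)}.$$
Hence $D_s(x,\mu)\le\kappa\big(1+su-(1+s)u^\sigma\big)$. Minimizing over $u$ as in (8) proves the claim. ∎

**Proof of Lemma A.4.** Let $\mu=\theta^1$ and $1\le m\le k-1$. For any feasible shares, one of the treatments $2,\dots,m+1$ has a share of at most $1/(2m)$. Therefore
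$$\Psi_s\le\frac1{2m}F_s(m,1;\mu,\theta^{m+1}).\tag{11}$$
With $m=k-1$, Lemma E.1 (f) gives $\Psi_s\le f\kappa$.

With $m=1$, Lemma E.1 (e) gives $\Psi_s\le\frac32\sigma E_2\le3jc_jE_j$, because $E_2=D_1(\mu,\theta^2)$. This settles all $j<j_0:=54^6$, provided that $C_1\ge3j_0^{13/12}$.

For $j\ge j_0$, put
$$\varepsilon=9j^{-1/6}\le\tfrac16,\qquad h=\lceil j^{5/6}\rceil,\qquad m=j-h,\qquad\nu=\theta^{m+1},\qquad c=\frac\sigma{2m}\le(1+\varepsilon)c_j,$$
and use the notation of Lemma E.1. The $h$ treatments $m+1,\dots,j$ have means of at most $\nu$. The function $\mathrm{kl}(y,\mu)+h\,\mathrm{kl}^+(y,\nu)$ attains its minimum in $[\nu,\mu]$. So, for some $y=\nu+u\delta$ with $u\in[0,1]$,
$$E_j\ge\mathrm{kl}(y,\mu)+h\,\mathrm{kl}(y,\nu).$$
Taking $x=\mu$ in (11) and using (a), we also have
$$\Psi_s\le\min\{cA/\rho,\ f\kappa\}.\tag{12}$$

**Case 1: $u\ge\varepsilon$.** By (c), $E_j\ge h\varepsilon^2B/2\ge20\sqrt m\,B$. Then (11) and (d) give $\Psi_s\le cE_j$.

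**Case 2: $u<\varepsilon$ and $\rho\ge1/2$.** By (a), $B\le2A$, so (c) gives $E_j\ge(1-3\varepsilon)A\ge A/(1+6\varepsilon)$. By (b), $\kappa\le2A/(1-\rho)^2$. Also $1/\rho\le1+2(1-\rho)$. Hence (12) gives
$$\frac{\Psi_s}{E_j}\le(1+6\varepsilon)\Big(c+2\min\Big\{c(1-\rho),\frac f{(1-\rho)^2}\Big\}\Big)\le(1+6\varepsilon)\big(c+2c^{2/3}f^{1/3}\big).$$

**Case 3: $u<\varepsilon$ and $\rho<1/2$.** Let $r=y/\mu$, so that $r\le\rho+\varepsilon\le2/3$. By (b), $E_j\ge\kappa\varphi(r)$ and $\varphi(r)\ge1/18$. In particular, $A\le\kappa\le18E_j$. Since $1-\varphi(r)=r\log(e/r)\le2\sqrt r$,
$$\frac1{\varphi(r)}\le1+36\sqrt r\le1+36\sqrt\varepsilon+36\sqrt\rho .$$
Hence (12) gives
$$\frac{\Psi_s}{E_j}\le(1+36\sqrt\varepsilon)f+36\min\{c/\rho,\ f\sqrt\rho\}\le(1+36\sqrt\varepsilon)f+36\,c^{1/3}f^{2/3}.$$

Since $\varepsilon\le\sqrt\varepsilon=3j^{-1/12}$, each case gives $\Psi_s\le n_j^*E_j$ for a sufficiently large absolute constant $C_1$. ∎

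## References

Ariu, K., M. Kato, J. Komiyama, K. McAlinn, and C. Qin (2021): "Policy Choice and Best Arm Identification: Asymptotic Analysis of Exploration Sampling," arXiv:2109.08229.

Audibert, J.-Y., S. Bubeck, and R. Munos (2010): "Best Arm Identification in Multi-Armed Bandits," *Conference on Learning Theory*.

Carpentier, A., and A. Locatelli (2016): "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem," *Conference on Learning Theory*.

Degenne, R. (2023): "On the Existence of a Complexity in Fixed Budget Bandit Identification," *Conference on Learning Theory*.

Garivier, A., and E. Kaufmann (2016): "Optimal Best Arm Identification with Fixed Confidence," *Conference on Learning Theory*.

Glynn, P., and S. Juneja (2004): "A Large Deviations Perspective on Ordinal Optimization," *Winter Simulation Conference*.

Goldberger, M. (2026): "Fundamental Limitations of Fixed-Budget Best-Arm Identification," arXiv:2607.11635.

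Kasy, M., and A. Sautmann (2021): "Adaptive Treatment Assignment in Experiments for Policy Choice," *Econometrica*, 89, 113–132.

Kaufmann, E., O. Cappé, and A. Garivier (2016): "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models," *Journal of Machine Learning Research*, 17, 1–42.

Khair, M., and J. Komiyama (2026): "Rethinking Successive Rejects Algorithms," arXiv:2610.22051.

Komiyama, J., T. Tsuchiya, and J. Honda (2022): "Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification," *Advances in Neural Information Processing Systems*.

Li, Z., and Y. Wan (2026): "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations," arXiv:2611.41669.

Russo, D. (2016): "Simple Bayesian Algorithms for Best Arm Identification," arXiv:1602.08448.

Shang, X., R. de Heide, E. Kaufmann, P. Ménard, and M. Valko (2020): "Fixed-Confidence Guarantees for Bayesian Best-Arm Identification," *International Conference on Artificial Intelligence and Statistics*.

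van Erven, T., and P. Harremoës (2014): "Rényi Divergence and Kullback–Leibler Divergence," *IEEE Transactions on Information Theory*, 60, 3797–3820.

Wang, P.-A., R.-C. Tzeng, and A. Proutiere (2023): "Best Arm Identification with Fixed Budget: A Large Deviation Perspective," *Advances in Neural Information Processing Systems*.
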